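# Turning points, convergence and optimal extrapolation of k-relevance in multi-task reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract** The k-relevance of a state abstraction is the expected error it causes in a value function averaged over k sampled tasks. Snel and Whiteson proved that k-relevance converges monotonically when all tasks weight states identically, and suggested that it is monotone in general. This article removes their assumption and determines what can happen. Up to its limit, k-relevance is the moment sequence of an integrable function on the unit interval, and every integrable function occurs. This yields sharp convergence bounds and an exact condition on the weightings under which k-relevance never increases. A set of integers is the set of turning points of some non-constant k-relevance curve if and only if its reciprocals have a finite sum. On finite state spaces, exactly the finite sets occur, and four almost equally weighted states suffice. Finally, we give an algorithm that estimates domain relevance from $n$ tasks on $N$ states, with bounded values, to within $O(N/(n\log n)+n^{-1/2})$. We prove that this rate is minimax optimal.

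**Keywords** Multi-task reinforcement learning · Feature selection · Abstraction · Learning curves · Moment sequences

## 1 Introduction

An agent that transfers knowledge must decide which features to keep on the evidence of the few tasks it has solved. A feature can look informative on those tasks by accident. If a robot's first two goals both lie in the north of a building, position appears to predict value, although the effect may vanish over many buildings.

Snel and Whiteson [20] measure this effect by the *k-relevance* $\rho_k$ of an abstraction: the expected squared error that the abstraction introduces into a value function averaged over $k$ random tasks. The quantity of interest is the *domain relevance* $\rho_\infty$, for which the average is taken over the whole domain. Their algorithm FS-TEK predicts it by fitting an exponential to the observed part of the curve.

Their main result has two parts. The first states that the increments $|\rho_{k+1}-\rho_k|$ contract, and concludes that $\rho_k$ converges [20, Theorem 2 and Corollary 1]. The second states that $\rho_k$ is monotone if all tasks have the same distribution over state–action pairs [20, Theorem 3]. That assumption excludes tasks with different state spaces, but they report that their experiments suggest monotonicity without it. We know of no later result on the shape of this curve.

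This article characterizes the curve without the assumption. We show that
$$\rho_k=\rho_\infty+\int_0^1u^{k-1}h(u)\,du$$
for an integrable function $h$, and that every such function arises. The convergence and monotonicity statements of [20] follow in stronger, sharp forms. The contraction statement and the suggestion of general monotonicity are both false, as a five-state example shows.

We then determine exactly how monotonicity can fail. A non-constant curve can change direction at precisely the sample sizes in a set $T$ if and only if $\sum_{k\in T}1/k<\infty$. Thus it can turn at $4,9,16,\dots$, but it cannot turn at every prime. On finite state spaces the condition is that $T$ be finite.

Although the curve can be this irregular, it can be extrapolated. For bounded values on $N$ states, the relevance of the observed sample is uniformly consistent only when the number of tasks $n$ is much larger than $N$. We show that extrapolation reduces this requirement to $n\log n\gg N$, and that no method does better.

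Section 2 fixes the setting. Section 3 states the results on the shape of the curve, and Sect. 4 treats extrapolation. Section 5 reviews related work, and Sect. 6 discusses limitations. The proofs are in the appendices.

## 2 Background

This section recalls the definitions of [20] and rewrites relevance in a convenient form. Appendix 1 collects the notation.

### 2.1 Problem setting

Let $\mathbf X$ be a finite or countable set of state–action pairs, which we call *states* for short. A task $m$ supplies a probability distribution $p_m$ on $\mathbf X$, its *weighting*, and a value function $Q_m:\mathbf X\to\mathbb R$. A *domain* is a distribution $D$ over tasks. We allow infinitely many tasks, and assume only that
$$v=\mathrm E_{m\sim D}\sum_x p_m(x)Q_m(x)^2<\infty .$$
An abstraction $\phi$ partitions $\mathbf X$ into *blocks* $\phi^{-1}(y)$. Each domain is considered together with a fixed abstraction. We use the convention $0/0=0$.

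For a task sequence $c=(c_1,\dots,c_k)$, put
$$p_c(x)=\frac1k\sum_i p_{c_i}(x),\qquad Q_c(x)=\frac{\sum_i p_{c_i}(x)Q_{c_i}(x)}{\sum_i p_{c_i}(x)} .$$

**Definition 1** (*Relevance* [20]) The relevance of $\phi$ on $c$ is
$$\rho(c)=\sum_y\ \min_{b\in\mathbb R}\sum_{x\in\phi^{-1}(y)}p_c(x)\,(Q_c(x)-b)^2 .$$
The *k-relevance* is $\rho_k=\mathrm E\rho(c)$, where the $k$ tasks are drawn independently from $D$. The *domain relevance* $\rho_\infty$ is given by the same formula as $\rho(c)$, with $p_d=\mathrm Ep_m$ and $Q_d=\mathrm E[p_mQ_m]/p_d$ in place of $p_c$ and $Q_c$.

Every pair $(p_m,Q_m)$ comes from an MDP: take a one-step episodic task with one action, start distribution $p_m$ and reward $Q_m$. The three targets for potential functions in [20] coincide on such tasks. If a state is described by its block and its position within the block, then $\phi$ deletes one feature. Our examples are therefore instances of feature selection.

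### 2.2 Cells

A *cell* $B$ is either a single state, with sign $e_B=+1$, or a block, with sign $e_B=-1$. A one-state block counts once in each role. The weight and mean value of a cell in task $m$ are
$$W_B=\sum_{x\in B}p_m(x),\qquad V_B=\frac1{W_B}\sum_{x\in B}p_m(x)Q_m(x).$$
Fix a cell, and write $(W_i,V_i)$ for this pair in task $c_i$. For a set $A$ of indices, let $W(A)=\sum_{i\in A}W_i$ and
$$S_B(A)=\min_b\sum_{i\in A}W_i(V_i-b)^2=\frac{1}{W(A)}\sum_{\{i,l\}\subseteq A}W_iW_l(V_i-V_l)^2. \tag{1}$$

Expanding the squares in Definition 1 gives $k\rho(c)=\sum_Be_B(\sum_iW_iV_i)^2/\sum_iW_i$, and similarly for $\rho_\infty$. Hence
$$k\rho(c)=\sum_i\rho(c_i)-\sum_Be_BS_B(\{1,\dots,k\}),\qquad \rho_\infty=\rho_1-\sum_Be_B\sigma_B^2, \tag{2}$$
where $\sigma_B^2=\min_b\mathrm E[W_B(V_B-b)^2]$. The sum of $\mathrm E[W_BV_B^2]$ over the cells of either sign is at most $v$. These series therefore converge absolutely, almost surely and in expectation.

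## 3 Properties of k-relevance

We first describe all possible curves, then identify when they decrease, and finally determine where they can turn.

### 3.1 The profile of an abstraction

**Theorem 1** *For every domain there is a unique $h\in L^1(0,1)$, called its profile, such that*
$$\rho_k=\rho_\infty+\int_0^1u^{k-1}h(u)\,du\qquad(k\ge1). \tag{3}$$
*Conversely, every real $h\in L^1(0,1)$ is the profile of some domain.*

*Proof* See Appendix 2, where (6) and (8) give $h$ explicitly.

To measure how much the weightings differ, let
$$\Lambda=\sum_x\sup_m p_m(x).$$
This equals 1 when all tasks have the same weighting. It is at most the number of states and at most the number of tasks.

**Corollary 1** *In every domain, $\rho_k\to\rho_\infty$ and*
$$|\rho_{k+1}-\rho_k|\le \frac{(k-1)^{k-1}}{k^k}\,v ,$$
*where $0^0=1$. For each $k$, this constant is best possible both for increases and for decreases. If $|Q_m|\le1$ for all tasks, then $|h|\le\Lambda$ and*
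$$|\rho_k-\rho_\infty|\le \Lambda/k .$$
*For each integer $\Lambda\ge1$, some such domain has $k(\rho_k-\rho_\infty)\to\Lambda$.*

*Proof* See Appendix 2.

### 3.2 Monotonicity

Write $\Delta a_k=a_{k+1}-a_k$. A sequence is *completely monotone* if $(-\Delta)^ra_k\ge0$ for all $r\ge0$ and all $k$. In particular, it is non-increasing and its increments are non-increasing in size.

**Theorem 2** *Fix $D$, $\phi$ and the weightings. The following are equivalent.*

1. *For each block, the conditional distribution of $p_m$ on the block is the same for almost all tasks that give it positive weight.*
2. *For every choice of value functions with $v<\infty$, the sequence $\rho_k-\rho_\infty$ is completely monotone.*
3. *For every choice of value functions with $v<\infty$, we have $\rho_2\le\rho_1$.*

*If all tasks have the same weighting, then $\rho_k=\rho_\infty+(\rho_1-\rho_\infty)/k$ and $\rho_1\ge\rho_\infty$.*

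*Proof* See Appendix 2.

This weakens the hypothesis of [20, Theorem 3], since tasks may now weight the blocks differently or omit some entirely. It also strengthens the conclusion, and shows that the increasing case allowed there never occurs.

**Example 1** Take four equally likely tasks $(\iota,\xi)\in\{0,1\}\times\{-1,1\}$. Each is uniform on three of five states.

- Every task contains both states of the first block, with values $2\xi$ and $-2\xi$.
- The second block has two states with fixed values $3$ and $-3$. A task with $\iota=1$ contains the one with value $3\xi$.
- A task with $\iota=0$ contains the fifth state, which forms its own block.

Let $J\sim\mathrm{Bin}(k,1/2)$ count the sampled tasks with $\iota=1$. The first block contributes $8/(3k)$ to $\rho_k$, and the second contributes $(3/k)\,\mathrm E\max(J-1,0)$. Therefore
$$\rho_k=\frac32+\frac{9\cdot2^{-k}-1}{3k}.$$
This curve falls until $k=5$ and then rises. Moreover, $\rho_6-\rho_5=1/5760$, whereas $\rho_7-\rho_6=1/288$. The increment grows twentyfold, so the inequality in [20, Theorem 2] fails even with constant 1.

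### 3.3 Turning points

**Definition 2** (*Turning point*) An integer $k\ge2$ is a turning point if $(\rho_k-\rho_{k-1})(\rho_{k+1}-\rho_k)\le0$.

Counting ties makes the restrictions below stronger. The domains we construct have no ties, so their turning points are strict local extrema.

**Theorem 3** *A set $T\subseteq\{2,3,\dots\}$ is the set of turning points of some non-constant k-relevance curve if and only if*
$$\sum_{k\in T}\frac1k<\infty .$$
*The domain can be chosen to have countably many tasks, each with finitely many states and with values in $\{-1,0,1\}$.*

*Proof* See Appendix 2.

Finite state spaces are more rigid, however many tasks the domain contains.

**Theorem 4**

(a) *Let $\mathbf X$ be finite and $\rho_k$ non-constant. There are $C\ne0$, $b\in(0,1]$ and an integer $j\ge1$ such that*
$$\rho_k-\rho_\infty\sim C\,b^kk^{-j}.$$
*Either $b=1$ or $b=\Pr(W_B=0)$ for some cell $B$. For each $r\ge0$, the difference $(-\Delta)^r(\rho_k-\rho_\infty)$ has the sign of $C$ for all large $k$. In particular, there are finitely many turning points, and $|\rho_{k+1}-\rho_k|$ is eventually strictly decreasing.*

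(b) *Let $T\subseteq\{2,3,\dots\}$ be finite and $\varepsilon>0$. Some domain with $2|T|+2$ equally likely tasks has turning set exactly $T$. It can be chosen to have four states and $|p_m(x)-1/4|<\varepsilon$ for all $m,x$. Alternatively, it can be chosen so that each task is uniform on its own state set and all these sets have the same size.*

*Proof* See Appendix 2.

Part (a) shows that monotonicity and shrinking increments hold *eventually* in every finite domain. Part (b) shows that the word "eventually" is needed for weightings arbitrarily close to identical, and also for the uniform weighting that [20] favors.

## 4 Extrapolating k-relevance

We now turn to the purpose for which k-relevance was introduced. The agent observes the weightings and value functions of $n$ independent tasks and must estimate $\rho_\infty$.

By Theorem 4, a non-constant curve on a finite state space is never a constant plus an exponential. Equation (3) suggests a method that needs no parametric model. If $P(u)=\sum_{k=1}^n\gamma_ku^{k-1}$ and $P(1)=1$, then
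$$\sum_k\gamma_k\rho_k=\rho_\infty+\int_0^1P(u)h(u)\,du.$$
We need a polynomial with small integral for which the left side can be estimated with small variance.

Fix an integer $r\ge0$ with $n\ge4r+2$, and put $n_r=n-1-2r$. Let $\ell$ be the average of the first $r+1$ Laguerre polynomials:
$$\ell(x)=\frac1{r+1}\sum_{j=0}^r\sum_{i=0}^j\binom ji\frac{(-x)^i}{i!},\qquad \ell(x)^2=\sum_{i=0}^{2r}b_ix^i .$$
We use $P(u)=u^{n_r}\ell(n_r(1-u))^2$, whose coefficients in the Bernstein basis are
$$\theta_j=\binom{n-1}{j}^{-1}\sum_{i=0}^j\binom{2r-i}{j-i}b_i\,n_r^{\,i}\qquad(0\le j\le 2r). \tag{4}$$

Algorithm 1 estimates the corresponding combination of k-relevances. In each cell it deletes a few tasks, with probabilities proportional to their weights, and records how the sum of squares falls.

**Algorithm 1** Extrapolation by weighted deletion

*Input:* tasks $c=(c_1,\dots,c_n)$, an abstraction $\phi$, and an order $r$.

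1. For each cell $B$, independently, set $A_0=\{1,\dots,n\}$ and repeat the following for $j=1,\dots,2r$.
   - If $W(A_{j-1})=0$, set $A_j=A_{j-1}$. Otherwise draw $i\in A_{j-1}$ with probability $W_i/W(A_{j-1})$ and set $A_j=A_{j-1}\setminus\{i\}$.
   - Set $Z_{B,j}=S_B(A_{j-1})-S_B(A_j)$.
2. Return
$$\hat\rho=\rho(c)+\frac1n\sum_{j=1}^{2r}\theta_j\sum_Be_BZ_{B,j}.$$

**Theorem 5** *Let $n\ge2$, and consider domains with $|Q_m|\le1$.*

(a) *Algorithm 1 satisfies*
$$\sqrt{\mathrm E(\hat\rho-\rho_\infty)^2}\le\frac{\Lambda}{(r+1)n_r}+\frac5{\sqrt n}+\frac{46\,r\,16^r\sqrt\Lambda}{n}. \tag{5}$$
*For $r=\lfloor(\log n)/14\rfloor$, this is at most an absolute constant times $\Lambda/(n\log n)+n^{-1/2}$.*

(b) *Let $|\mathbf X|=N\ge2$, and let $\phi$ group the states in pairs, with one left over if $N$ is odd. For every estimator, some domain with finitely many tasks forces a root mean squared error of at least an absolute positive constant times*
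$$\min\Big\{1,\ \frac N{n\log n}+\frac1{\sqrt n}\Big\}.$$

*Proof* See Appendix 3.

Since $\Lambda\le N$ and $\rho_\infty\in[0,1]$, the bounds match once $\hat\rho$ is clipped to $[0,1]$. The algorithm needs no knowledge of $N$ or $\Lambda$. By comparison, the unextrapolated value $\rho(c)$, used by the baseline IBKR in [20], has worst-case bias of order $\min\{1,N/n\}$; see (10).

## 5 Related work

The closest work is that of Snel and Whiteson [20], to whom the definitions and the idea of extrapolating relevance are due. Three other areas supply related results and tools.

### 5.1 Monotonicity in the sample size

The expectation of a convex function of a sample mean decreases with the sample size [12]. Mattei and Garreau [13] develop this for ensembles. They also prove eventual monotonicity for smooth losses under a local convexity or concavity condition at the limit. Relevance is a difference of convex functions, and it is not smooth where a weight vanishes. Theorem 4(a) needs no curvature condition, and includes curves for which every term of the expansion in powers of $1/k$ vanishes.

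Lamkin and Tkocz [10] use Laplace transforms to prove log-convexity in the sample size. Sellke and Yin [19] use them to prove complete monotonicity of Gaussian and Gamma learning curves. Zou et al. [23] use them to compute moments of self-normalized statistics. Lemma 1 below relies on the same classical device, in the standard form of exponential clocks. The $1/k$ formula in Theorem 2 also follows directly from the variance of a sample mean.

Non-monotone learning curves were exhibited by Loog et al. [11]. Chen et al. [5] prescribe ascents and descents of regression risk as the dimension grows. Theorem 3 concerns the sample size and gives a necessary and sufficient condition for an entire infinite pattern.

### 5.2 Müntz systems

The condition $\sum1/k<\infty$ is familiar from Müntz's theorem, and our proof of necessity is the usual Blaschke argument [18]. Prescribing the signs of a coefficient sequence is also an old theme; see Fuchs [8]. Our construction uses inequalities for non-dense Müntz spaces [2,3,6]. What we add is the correspondence between domains and moment sequences, and the realization of every admissible pattern by finite tasks with bounded values.

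### 5.3 Estimation on large alphabets

The gain from $n$ to $n\log n$ is known for entropy [9,21] and unseen species [14]. Zeng et al. [22] prove a lower bound of the same form as Theorem 5(b) for treatment effects with discrete covariates. Our lower bound follows the moment-matching and change-of-measure method of [21,22].

In those problems an observation falls in one cell. Here a task spreads arbitrary, dependent weights over many cells, so the estimator cannot be based on counts alone. Eriksson [7] handles dependent cells for unseen species when observations are sets of bounded size. Algorithm 1 is a weighted relative of the jackknife [16].

## 6 Discussion and future work

The results describe k-relevance without any agreement between the tasks' weightings. They also show that extrapolation is justified even though monotonicity and the exponential model are not.

Several limitations remain. The converse in Theorem 1 may use unbounded values and a continuum of tasks. It prescribes $h$ but not $\rho_\infty$, and we do not know which pairs $(\rho_\infty,h)$ occur. Theorem 5 is a statement about rates: its constants are conservative, and we have not evaluated Algorithm 1 empirically. Finally, the analysis is tabular and treats the observed value functions as the targets. Extending it to general function approximators is open.

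## Appendix 1: Glossary

| Symbol | Meaning |
|---|---|
| $p_m,\ Q_m$ | Weighting and value function of task $m$ |
| $\rho(c),\ \rho_k,\ \rho_\infty$ | Sample relevance, k-relevance and domain relevance |
| $e_B,\ W_B,\ V_B$ | Sign, weight and mean value of cell $B$ |
| $S_B(A)$ | Weighted sum of squares in $B$ over the tasks in $A$ |
| $h$ | Profile of the domain |
| $v$ | Weighted second moment of the values |
| $\Lambda$ | $\sum_x\sup_mp_m(x)$ |

## Appendix 2: Proofs of the theorems in Sect. 3

We begin with a single cell. Let $(W,V)$ be a random pair with $0\le W\le\omega<\infty$ and $\mathrm E[WV^2]<\infty$, and put $a=\Pr(W=0)$. If $a=1$, set $h_{W,V}=0$; such cells can be ignored. Otherwise define
$$L(t)=\mathrm Ee^{-tW},\qquad \mu(t)=\frac{\mathrm E[WVe^{-tW}]}{\mathrm E[We^{-tW}]},\qquad s(t)=\mathrm E[W(V-\mu(t))^2e^{-tW}].$$
The function $L$ decreases strictly from 1 to $a$ on $[0,\infty)$. Set $h_{W,V}=0$ on $(0,a]$, and
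$$h_{W,V}(L(t))=\frac{\mathrm E[W^2(V-\mu(t))^2e^{-tW}]}{\mathrm E[We^{-tW}]}\ge0\qquad(t>0). \tag{6}$$
Substitution shows that $h_{\alpha W,\beta V}=\alpha\beta^2h_{W,V}$ for $\alpha>0$.

**Lemma 1** *The function $h_{W,V}$ has the following properties.*

(a) *For $t\ge0$, $\int_0^{L(t)}h_{W,V}=s(t)$. In particular, $\int_0^1h_{W,V}=\min_b\mathrm E[W(V-b)^2]$.*

(b) *If $|V|\le1$, then $h_{W,V}\le\omega$.*

(c) *On $(a,1)$, it agrees with a real-analytic function on $(a,\infty)$.*

(d) *Take $n$ independent copies of $(W,V)$ and delete indices as in Algorithm 1. Let $S_j$ be the sum of squares (1) of $A_j$. For $0\le j\le n-1$,*
$$\frac{\mathrm ES_j}{n}=\int_0^1\Pr\big(\mathrm{Bin}(n-1,1-u)>j\big)\,h_{W,V}(u)\,du. \tag{7}$$

*Proof* Since $W$ is bounded, $L(t)$ and $\mathrm E[WV^ie^{-tW}]$, for $i=0,1,2$, are entire functions of $t$. Also $L'<0$ on $\mathbb R$, so $L:\mathbb R\to(a,\infty)$ has an analytic inverse. This proves (c).

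When $s$ is differentiated, the term containing $\mu'$ vanishes, because $\mathrm E[W(V-\mu(t))e^{-tW}]=0$. Thus
$$s'(t)=-\mathrm E[W^2(V-\mu(t))^2e^{-tW}]=h_{W,V}(L(t))L'(t).$$
Moreover, $s(t)\le\mathrm E[WV^2e^{-tW}]\to0$ as $t\to\infty$. This proves (a). If $|V|\le1$, then $-s'\le\omega s\le-\omega L'$, which proves (b).

For (d), both sides vanish when $j=n-1$, so let $j\le n-2$. Give index $i$ an independent exponential clock $\tau_i$ of rate $W_i$, with $\tau_i=\infty$ if $W_i=0$. Deleting indices in the order of their finite clocks is the procedure of Algorithm 1.

Let $A(t)=\{i:\tau_i>t\}$. On entering a set $A$ of positive weight, this process stays there for a mean time $1/W(A)$. By (1),
$$\mathrm ES_j=\mathrm E\int_0^\infty \mathbf 1\{|A(t)|=n-j\}\sum_{\{i,l\}\subseteq A(t)}W_iW_l(V_i-V_l)^2\,dt .$$
Each index is absent from $A(t)$ independently with probability $1-L(t)$. Centering the values at $\mu(t)$ gives
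$$\mathrm E\big[W_1W_2(V_1-V_2)^2e^{-t(W_1+W_2)}\big]=-2L'(t)s(t).$$
Summing over pairs, substituting $u=L(t)$ and using (a), we obtain
$$\frac{\mathrm ES_j}n=\int_0^1(n-1)\binom{n-2}j(1-u)^ju^{n-2-j}\Big(\int_0^uh_{W,V}\Big)du .$$
The factor before the inner integral equals $-\frac d{du}\Pr(\mathrm{Bin}(n-1,1-u)>j)$. Exchanging the integrals proves (7). □

*Proof of Theorem 1, representation* Define
$$h=\sum_Be_B\,h_{W_B,V_B}. \tag{8}$$
By Lemma 1(a), this is a difference of two non-negative functions, each with integral at most $v$. Equation (7) with $j=0$ gives
$$\frac1k\mathrm ES_B(\{1,\dots,k\})=\sigma_B^2-\int_0^1u^{k-1}h_{W_B,V_B}(u)\,du.$$
Substituting in (2) proves (3). Uniqueness holds because an integrable function on $(0,1)$ is determined by its moments. □

For the constructions, let $(W,V)$ be a function of the task that takes finitely many values. We use three kinds of block.

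- A *positive block* has two states, each of weight $W/2$, with values $V$ and $-V$. Its mean value is zero, so it contributes $h_{W,V}$ to (8).
- A *negative block* has one state for each possible value of $V$, carrying that value in every task. A task puts weight $W$ on the state whose value is $V$. The single states contribute zero, so the total contribution is $-h_{W,V}$.
- A *padding block* is one state of value zero. It absorbs unused weight and contributes nothing.

Positive and negative blocks each add $\mathrm E[WV^2]$ to $v$.

Unless stated otherwise, tasks are indexed by $(U,\xi)$, where $U$ is uniform on $(0,1)$ and $\xi$ is an independent uniform sign. Equation (6) gives
$$(W,V)=(\omega\mathbf 1\{U>a\},\ \beta\xi)\quad\Longrightarrow\quad h_{W,V}=\omega\beta^2\,\mathbf 1_{(a,1)}. \tag{9}$$

**Lemma 2** *Let $0\le a<b<1$ and $K>1$. Let $(W,V)$ equal $(0,0)$ if $U\le a$, $(1,\xi)$ if $a<U\le b$, and $(K,0)$ if $U>b$. Then $\int h_{W,V}=\mathrm E[WV^2]=b-a$, and $h_{W,V}\to\mathbf 1_{(a,b)}$ in $L^1$ as $K\to\infty$.*

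*Proof* Here $\mu=0$, $s(t)=(b-a)e^{-t}$, and
$$h_{W,V}(L(t))=\frac{(b-a)e^{-t}}{(b-a)e^{-t}+K(1-b)e^{-Kt}}\le1 .$$
Define $t_K$ by $L(t_K)=b$. For each fixed $t>0$, we have $L(t)\to a+(b-a)e^{-t}<b$, so $t_K\to0$. Since $h_{W,V}$ vanishes below $a$, is at most 1 and has integral $b-a$,
$$\|h_{W,V}-\mathbf 1_{(a,b)}\|_1=2\int_b^1h_{W,V}=2(s(0)-s(t_K))\to0 .\qquad\square$$

*Proof of Theorem 1, converse* For the zero function, use one padding block. Otherwise let $g\in L^1(0,1)$ be nonzero. Approximate $g$ by a step function on disjoint intervals and apply Lemma 2 to each interval. This gives a finite combination of functions $h_i$ from that lemma with
$$\Big\|g-\sum_i\gamma_ih_i\Big\|_1\le\tfrac12\|g\|_1,\qquad \sum_i|\gamma_i|\,\|h_i\|_1\le2\|g\|_1 .$$
Repeating with the remainder yields $g=\sum_{i\ge1}\gamma_ih_i$ with $\sum_i|\gamma_i|\|h_i\|_1\le4\|g\|_1$.

Let $(W^i,V^i)$ and $K_i$ belong to $h_i$, and put $\alpha_i=2^{-i}/K_i$. For each $i$, build a block with the sign of $\gamma_i$ from the pair $(\alpha_iW^i,\sqrt{|\gamma_i|/\alpha_i}\,V^i)$. The total weight is at most 1, and we pad it to 1. The resulting domain has $v\le4\|g\|_1$ and profile $g$. □

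*Proof of Corollary 1* Convergence follows from (3) by dominated convergence. We have $\rho_k-\rho_{k+1}=\int u^{k-1}(1-u)h(u)\,du$. The kernel is non-negative and has maximum $(k-1)^{k-1}/k^k$, attained at $u=1-1/k$. The first bound follows from the decomposition after (8).

For sharpness, use Lemma 2 with $a=1-1/k$ in a positive or a negative block. Divide $W$ by $K$ and pad; this scales $h$ and $v$ equally. Then let $K\to\infty$, followed by $b\downarrow a$.

If $|Q_m|\le1$, Lemma 1(b) bounds each of the two non-negative parts of (8) by $\Lambda$. Hence $|h|\le\Lambda$, which gives the second bound.

For its sharpness, take $\Lambda$ positive blocks. A task puts all its weight on one uniformly chosen block and has $V=\xi$. Each block has the law in (9) with $a=1-1/\Lambda$, so
$$\rho_k-\rho_\infty=\frac\Lambda k\Big(1-\big(1-1/\Lambda\big)^k\Big). \tag{10}$$
This domain has $2\Lambda$ states. □

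*Proof of Theorem 2* Assume statement 1, and fix a block with pair $(W,V)$ and common conditional distribution $\pi$. State $x$ has pair $(\pi_xW,Q_m(x))$, and $V=\sum_x\pi_xQ_m(x)$ whenever $W>0$. For fixed $W$, the centered value $V-\mu(t)$ is linear in $V$. Jensen's inequality in (6) gives
$$h_{W,V}\le\sum_x\pi_xh_{W,Q_m(x)}=\sum_xh_{\pi_xW,Q_m(x)}.$$
Thus $h\ge0$. Statement 2 follows from
$$(-\Delta)^r(\rho_k-\rho_\infty)=\int_0^1u^{k-1}(1-u)^rh(u)\,du. \tag{11}$$
Statement 2 clearly implies statement 3.

Suppose statement 1 fails. Then there are a block $B$, a state $x\in B$ and a threshold $\vartheta$ such that both
$$\{W_B>0,\ p_m(x)/W_B>\vartheta\}\quad\text{and}\quad\{W_B>0,\ p_m(x)/W_B\le\vartheta\}$$
have positive probability. Let $Q_m\equiv1$ on the first event and $Q_m\equiv0$ for all other tasks. Then $\rho_1=0$.

If $c_1$ belongs to the first event and $c_2$ to the second, then $Q_c=p_{c_1}/(p_{c_1}+p_{c_2})$. The two weightings are not proportional on $B$, so $Q_c$ is not constant on the support of $p_c$ in $B$. Hence $\rho_2>0$, and statement 3 fails.

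Finally, if the weightings are identical, every $W_B$ is constant. Then (6) is constant in $t$, so $h$ is a non-negative constant. Equation (3) gives the last assertion. □

The remaining proofs use four classical facts. We write $\|\cdot\|_I$ for the supremum norm on $I$.

**(F1)** (Blaschke condition [18, Chap. 15]) If $f\not\equiv0$ is bounded and holomorphic on $\operatorname{Re}z>1$, then the sum of $1/z$ over its real zeros $z\ge2$ is finite.

**(F2)** (Descartes' rule [15, Part V]) A nonzero combination of $r+1$ distinct real exponentials has at most $r$ real zeros. If $g$ is bounded and piecewise continuous on $(0,1)$, is not almost everywhere zero, and changes sign at most $r$ times, then $\int_0^1u^{z-1}g(u)\,du$ has at most $r$ zeros $z>0$, counted with multiplicity.

**(F3)** (Duality [17]) Let $E$ be compact, let $G$ be a subspace of the real space $C(E)$ of dimension at most $r$, and let $g\in C(E)\setminus G$. Some signed measure of total variation 1, supported on at most $r+1$ points, annihilates $G$ and gives $g$ the integral $\operatorname{dist}(g,G)$.

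**(F4)** (Müntz spaces [2, Sect. 4.2], [3,6]) Let $1\le\lambda_1<\lambda_2<\cdots$ satisfy $\inf_i(\lambda_{i+1}-\lambda_i)>0$ and $\sum1/\lambda_i<\infty$. No function $a^{\lambda_i}$ lies in the closed span in $C[0,1]$ of 1 and the other powers. For each $b\in[0,1)$, there is a constant $C$ such that every $P\in\operatorname{span}\{1,a^{\lambda_1},a^{\lambda_2},\dots\}$ satisfies
$$\|P\|_{[0,1]}\le C\|P\|_{[b,1]},\qquad \|P'\|_{[0,b]}\le C\|P\|_{[0,1]}.$$

For a profile $h$, define
$$f_h(z)=\int_0^1u^{z-1}(1-u)h(u)\,du,\qquad\text{so that}\qquad f_h(k)=\rho_k-\rho_{k+1}.$$

**Lemma 3** *Let $T\subseteq\{2,3,\dots\}$ have $r$ elements. Let $H$ be an $(r+1)$-dimensional space of bounded, piecewise continuous functions in $L^1(0,1)$, each with at most $r$ sign changes. Then there is $h\in H$ such that every domain with profile $h$ has turning set $T$ and no ties.*

*Proof* The $r$ linear conditions $f_h(k-\frac12)=0$, for $k\in T$, have a nonzero solution in $H$. By (F2), these zeros are simple and there are no other positive zeros. Hence $f_h(k-1)$ and $f_h(k)$ are nonzero, and they have opposite signs exactly when $k\in T$. □

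*Proof of Theorem 3* **Necessity.** The function $f_h$ is bounded and holomorphic on $\operatorname{Re}z>1$ and continuous up to the boundary. It is not identically zero, since $\rho_k$ is not constant. Each turning point $k\ge3$ gives a real zero in $[k-1,k]$, and each zero serves at most two values of $k$. Now apply (F1).

**Sufficiency.** It is enough to find a profile with the required signs of the form
$$h=\sum_j\gamma_j\mathbf 1_{(a_j,1)},\qquad \sum_j|\gamma_j|\le1, \tag{12}$$
where the distinct points $a_j\in[0,1)$ accumulate at most at 1. Indeed, by (9), we may then use a block with the sign of $\gamma_j$ and pair $(|\gamma_j|\mathbf 1\{U>a_j\},\xi)$ for each $j$, followed by padding. Every task has finitely many states of positive weight and values in $\{-1,0,1\}$. There are countably many distinct tasks.

If $|T|=r$ is finite, apply Lemma 3 to the span of $\mathbf 1_{(j/(r+1),1)}$, $0\le j\le r$, and rescale.

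Now let $T=\{k_1<k_2<\cdots\}$ be infinite. Put $z_i=k_i-\frac12$, $\epsilon_k=(-1)^{|T\cap[2,k]|}$, and
$$g_z(a)=\int_a^1u^{z-1}(1-u)\,du=\frac{1-a^z}z-\frac{1-a^{z+1}}{z+1}.$$
If $\lambda$ is a signed measure on $[0,1]$ and $h(u)=\lambda([0,u))$, then $f_h(z)=\int g_z\,d\lambda$. We seek an atomic measure with $\epsilon_k\int g_k\,d\lambda>0$ for every $k$.

*Step 1: choosing the atoms.* Fix an integer $l\ge1$. Fact (F4) applies to the span $\mathcal P$ of $1,a^l,a^{l+1}$ and all $a^{z_i},a^{z_i+1}$. Let $I=[1-1/l,1]$, and choose $C$ with $\|P\|_{[0,1]}\le C\|P\|_I$ on $\mathcal P$.

Cover $I\setminus\{1\}$ by consecutive closed subintervals $I_j$ tending to 1. Choose $C_j$ with $\|P'\|_{I_j}\le C_j\|P\|_{[0,1]}$ on $\mathcal P$. Let $E_l$ consist of 1 and a finite $1/(2CC_j)$-net of each $I_j$. This set is compact and accumulates only at 1. For $P\in\mathcal P$,
$$\|P\|_I\le\|P\|_{E_l}+\frac{\|P\|_{[0,1]}}{2C},\qquad\text{and so}\qquad\|P\|_{[0,1]}\le2C\|P\|_{E_l}.$$

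The power $a^l$ occurs in $g_l$ but in no $g_{z_i}$, because the $z_i$ are not integers. By (F4), $g_l$ has positive distance from the span of the $g_{z_i}$ in $C[0,1]$. It therefore also has a positive distance $\eta_l$ from that span in $C(E_l)$.

*Step 2: finitely many signs.* Take $r$ with $k_r\ge l$. By (F3), there is a measure $\lambda_{l,r}$ of total variation 1 on at most $r+1$ points of $E_l$ such that
$$\int g_{z_i}\,d\lambda_{l,r}=0\quad(i\le r),\qquad \epsilon_l\int g_l\,d\lambda_{l,r}\ge\eta_l .$$
The step function $\lambda_{l,r}([0,u))$ is not almost everywhere zero and changes sign at most $r$ times. By (F2), the zeros $z_1,\dots,z_r$ are simple and are the only positive zeros. Hence $\epsilon_k\int g_k\,d\lambda_{l,r}>0$ for all $k\le k_r$.

*Step 3: passing to the limit.* Let $\lambda_l$ be a weak-star subsequential limit on $E_l$ as $r\to\infty$. Then $\epsilon_k\int g_k\,d\lambda_l\ge0$ for every $k$, and this quantity is at least $\eta_l$ for $k=l$. Consequently $\lambda=\sum_l2^{-l}\lambda_l$ satisfies all the inequalities strictly.

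The measure $\lambda$ has total variation at most 1 and is carried by $\bigcup_lE_l$. This set accumulates only at 1, because $E_l\subseteq[1-1/l,1]$. Any atom at 1 can be discarded, since $g_z(1)=0$. This gives (12). □

*Proof of Theorem 4* (a) The finitely many numbers $\Pr(W_B=0)$ divide $(0,1)$ into intervals. By Lemma 1(c), on each such interval $(a,b)$ the profile agrees with a function analytic on $(a,\infty)$.

Take the rightmost interval on which $h$ is not identically zero. Then $h=0$ almost everywhere above $b$, and
$$h(u)=\gamma(b-u)^{j-1}\big(1+O(b-u)\big)\qquad(u\uparrow b)$$
for some $\gamma\ne0$ and integer $j\ge1$. For small fixed $\delta>0$, the interval $(0,b-\delta)$ contributes $O((b-\delta)^k)$ to (11). Also, for each integer $i\ge1$,
$$\int_0^bu^{k-1}(b-u)^{i-1}du=\frac{(i-1)!\,b^{k+i-1}}{k(k+1)\cdots(k+i-1)} .$$
It follows that
$$(-\Delta)^r(\rho_k-\rho_\infty)\sim\begin{cases}\gamma\,(1-b)^r(j-1)!\,b^{k+j-1}k^{-j},&b<1,\\ \gamma\,(j+r-1)!\,k^{-j-r},&b=1.\end{cases}$$
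The case $r=0$ gives the asymptotic formula. The cases $r=1,2$ give the final assertion.

(b) Let $r=|T|$. Choose distinct numbers $w_0,\dots,w_r$ close to $1/2$ with $w_i+w_{r-i}=1$. Tasks are the pairs $(i,\xi)$, chosen uniformly. Given $\gamma\in\mathbb R^{r+1}$, with positive and negative parts $\gamma_i^\pm$, form a positive and a negative block from the respective pairs
$$\Big(w_i,\ \xi\sqrt{\gamma_i^+}\big/w_i\Big)\qquad\text{and}\qquad\Big(w_{r-i},\ \xi\sqrt{\gamma_{r-i}^-}\big/w_{r-i}\Big).$$

We realize the negative block with only two states. For its pair $(W,V)$ and a large $K$, give them fixed values $\pm K$ and weights $W(1\pm V/K)/2$. The contribution is still $-h_{W,V}$. The four weights sum to 1, and they are within $\varepsilon$ of $1/4$ if the $w_i$ are close enough to $1/2$ and $K$ is large enough.

The two block weights have the same law, and hence the same function $L$. By (6),
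$$h(L(t))=\frac{\sum_i\gamma_ie^{-tw_i}}{\sum_iw_ie^{-tw_i}} .$$
As $\gamma$ varies, these bounded functions form a space of dimension $r+1$. Each changes sign at most $r$ times by (F2), so Lemma 3 applies.

For the alternative, take the profile $\sum_{j=0}^r\gamma_j\mathbf 1_{(j/(r+1),1)}$ from the finite case of Theorem 3, and put $M=2r+2$. Realize term $j$ by (9), with $\omega=2/M$ for a positive block, $\omega=1/M$ for a negative block, and $\beta^2=|\gamma_j|/\omega$. Every state that a task contains then has weight $1/M$. Add padding states of weight $1/M$ until each task has $M$ states. The task depends only on $\xi$ and on which of $r+1$ equal intervals contains $U$. □

## Appendix 3: Proof of Theorem 5

Throughout, $|Q_m|\le1$. We first bound the effect of one task on one cell.

Let $\bar V(A)$ be the weighted mean of the values in $A$, and omit the subscript $B$. The usual update formula for a sum of squares is
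$$S(A\cup\{l\})-S(A)=\frac{W_lW(A)}{W_l+W(A)}\big(V_l-\bar V(A)\big)^2\in[0,4W_l]\qquad(l\notin A). \tag{13}$$
Generate the deletions by the clocks of Lemma 1. A superscript $(i)$ means that task $i$ is omitted and the other clocks are kept.

**Lemma 4** *Fix the tasks and a cell in which all weights are at most $\omega$. For $j\ge1$, we have $0\le Z_j\le4\omega$ and*
$$\big|\mathrm E_\tau(Z_j-Z_j^{(i)})\big|\le8jW_i,\qquad \sum_i|Z_j-Z_j^{(i)}|\le16j\omega,$$
*where $\mathrm E_\tau$ averages over the clocks.*

*Proof* The range of $Z_j$ follows from (13). For the first inequality, it suffices to show that
$$0\le\mathrm E_\tau(S_j-S_j^{(i)})\le4(j+1)W_i\qquad(j\ge0). \tag{14}$$
For $j=0$, this is (13). If fewer than $j$ other tasks have positive weight, both sums of squares vanish.

Otherwise, let $l$ have the $j$th earliest clock among the other tasks. If $\tau_i>\tau_l$, then $A_j=A_j^{(i)}\cup\{i\}$, and the difference lies in $[0,4W_i]$. If $\tau_i<\tau_l$, then $A_j=A_j^{(i)}\cup\{l\}$, and the difference lies in $[0,4W_l]$. Given the other clocks, the second case has probability at most $W_i\tau_l$. Finally,
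$$\mathrm E_\tau[W_l\tau_l]\le\mathrm E_\tau\int_0^{\tau_l}W(A^{(i)}(t))\,dt=j,$$
since each of the $j$ holding times contributes 1 in expectation. This proves (14).

For the second inequality, we may assume that at least $j$ weights are positive, since otherwise every term vanishes. The $j$ deleted indices contribute at most $4j\omega$ in total.

Let $l$ be the $j$th deleted index, let $A=A_j$, and take $i\in A$ with $W_i>0$. Omitting $i$ does not change the first $j$ deletions. Thus $Z_j$ is given by (13), and $Z_j^{(i)}$ is the same expression with $A\setminus\{i\}$ in place of $A$.

The function $\psi(w)=W_lw/(W_l+w)$ is increasing and at most $W_l$, while $\psi(w)/w$ is decreasing. The first factor in (13) therefore changes by at most $W_lW_i/W(A)$. The mean $\bar V(A)$ changes by at most $2W_i/W(A)$. Hence the squared factor, which is at most 4, changes by at most $8W_i/W(A)$. Together these give
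$$|Z_j-Z_j^{(i)}|\le12W_lW_i/W(A).$$
Indices of weight zero contribute nothing. The total is at most $(4j+12)\omega\le16j\omega$. □

*Proof of Theorem 5(a)* We may assume $\Lambda<\infty$.

**Bias.** Put $Y_j=\sum_Be_BZ_{B,j}$. Taking differences in (7) gives
$$\frac{\mathrm EY_j}n=\int_0^1\binom{n-1}j(1-u)^ju^{n-1-j}h(u)\,du .$$
Multiply the $i$th term of $\ell(n_r(1-u))^2$ by $(u+(1-u))^{2r-i}$ and expand. By (4),
$$P(u)=\sum_{j=0}^{2r}\theta_j\binom{n-1}j(1-u)^ju^{n-1-j},\qquad\theta_0=1 .$$
Hence $\mathrm E\hat\rho-\rho_\infty=\int_0^1Ph$. The Laguerre polynomials are orthonormal for $e^{-x}dx$ on $(0,\infty)$. Using $u\le e^{-(1-u)}$ and Corollary 1, we get
$$|\mathrm E\hat\rho-\rho_\infty|\le\frac\Lambda{n_r}\int_0^\infty e^{-x}\ell(x)^2dx=\frac\Lambda{(r+1)n_r}.$$

**Coefficients.** The coefficient of $x^i$ in $\ell$ has absolute value at most $\binom ri/i!$. Vandermonde's identity then gives $|b_i|\le\binom{2r}i2^i/i!$. For $i\le j\le2r\le n_r$, we have $\binom{n-1}j\ge n_r^{\,j}/j!$ and $j!/i!\le n_r^{\,j-i}$. Therefore
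$$|\theta_j|\le\sum_{i=0}^j\binom{2r}i\binom{2r-i}{j-i}2^i=\binom{2r}j3^j,\qquad\sum_j|\theta_j|\le16^r .$$

**Variance.** We use the Efron–Stein inequality [4, Theorem 3.1]: for a square-integrable function $F$ of independent variables, $\operatorname{Var}F\le\sum_i\mathrm E(F-F^{(i)})^2$ whenever $F^{(i)}$ does not depend on the $i$th variable.

In each task, the weights of the cells of either sign sum to 1. By (2) and (13), omitting one task changes the product of sample size and relevance by at most 5. Hence $\operatorname{Var}\rho(c)\le25/n$.

Let $\omega_B=\sup_mW_B$, so that $\omega_B\le1$ and $\sum_B\omega_B\le2\Lambda$. For $\bar Y_j=\mathrm E_\tau Y_j$, Lemma 4 gives
$$|\bar Y_j-\bar Y_j^{(i)}|\le16j,\qquad\sum_i|\bar Y_j-\bar Y_j^{(i)}|\le32j\Lambda .$$
Thus $\operatorname{Var}\bar Y_j\le512j^2\Lambda$.

Given the tasks, deletions in different cells are independent. The conditional variance of $Y_j$ is therefore at most $\sum_B4\omega_B^2\le8\Lambda$. So $Y_j$ has standard deviation at most $23j\sqrt\Lambda\le46r\sqrt\Lambda$. The triangle inequality in $L^2$ proves (5).

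For $r=\lfloor(\log n)/14\rfloor$, we have $n\ge4r+2$, $n_r\ge n/2$ and $16^r\le n^{1/5}$. The first term of (5) is at most $28\Lambda/(n\log n)$. For the last term,
$$\frac{r\,n^{1/5}\sqrt\Lambda}n\le\frac\Lambda{n\log n}+\frac{r^2n^{2/5}\log n}n=\frac\Lambda{n\log n}+O(n^{-1/2}).\qquad\square$$

*Proof of Theorem 5(b)* Let task $(y,\pm)$ be uniform on the two states of block $y$, with values $\pm(1,-1)$. If these tasks have probabilities $D_y^\pm$, then
$$\rho_\infty=\sum_y\frac{(D_y^+-D_y^-)^2}{D_y^++D_y^-}. \tag{15}$$

First use one block, with $D^+=3/4$ or $D^+=3/4+1/(10\sqrt n)$. The two values of $\rho_\infty$ differ by at least $1/(5\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $16/300$. Le Cam's two-point argument gives a lower bound of order $n^{-1/2}$. This proves the claim when $n$ is bounded or $N\le\sqrt n\log n$. From now on, let $n$ be large and $N>\sqrt n\log n$.

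**Two priors.** Put $q=\lceil2\log n\rceil$. Chebyshev's formula [1] states that, for $x_0>1$, the distance in $C[-1,1]$ from $1/(x_0-t)$ to the polynomials of degree at most $q$ is
$$\frac{(x_0-\sqrt{x_0^2-1})^q}{x_0^2-1}.$$
Take $x_0=1+2/q^2$ and $\zeta=1+q^2(1-t)$. Then $\operatorname{arcosh}x_0\le2/q$ and $q^2(x_0^2-1)\le8$. So the corresponding distance for $1/(1+\zeta)$ on $[1,1+2q^2]$ is at least $e^{-2}/8>1/60$.

By (F3), there are finitely supported probability measures $\sigma_\pm$ on this interval, with equal moments up to order $q$, whose integrals of $1/(1+\zeta)$ differ by at least $1/30$. Define $\pi_\pm(d\zeta)=\zeta^{-1}\sigma_\pm(d\zeta)$, with the remaining mass placed at 0. These probability measures lie on $[0,3q^2]$, have mean 1, and have equal moments up to order $q$. The numbers $\chi_\pm=\int\zeta/(1+\zeta)\,d\pi_\pm$ differ by at least $1/30$.

Set
$$\beta=\frac1{100nq},\qquad J=\min\{\lfloor N/2\rfloor-1,\ 100nq\},\qquad\alpha=\beta J\le1 .$$
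Under prior $\pm$, draw $\zeta_1,\dots,\zeta_J$ independently from $\pi_\pm$. Give intensity $\beta\zeta_y$ to task $(y,+)$, intensity $\beta$ to task $(y,-)$, and intensity 1 to a task of value zero on a further block. Dividing by the total intensity $\Sigma\ge1$ defines $D$.

**Separation.** Let $\bar\zeta$ and $\bar\chi$ be the averages of $\zeta_y$ and $\zeta_y/(1+\zeta_y)$. By (15),
$$\frac{\rho_\infty}\alpha=\frac{1+\bar\zeta-4\bar\chi}{1+\alpha(1+\bar\zeta)} .$$
Both averages have variance at most $3q^2/J=o(1)$, uniformly in $N$. With probability $1-o(1)$, the ratio is therefore within $1/100$ of $(2-4\chi_\pm)/(1+2\alpha)$. These two centers differ by at least $4/90$. On this event, an estimate with error less than $\alpha/100$ identifies the prior.

**Indistinguishability.** Suppose the number of observed tasks is Poisson with mean $2n\Sigma$. It is at least $n$ with probability $1-o(1)$, so any $n$-task estimator can be applied to the first $n$ tasks. The task counts are sufficient statistics. Given the $\zeta_y$, they are independent Poisson variables.

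Only the counts of the tasks $(y,+)$ depend on the prior. Their means $2n\beta\zeta_y$ are at most $0.06q$. Expand each Poisson probability in powers of its mean; the terms of degree at most $q$ agree under the two priors. The total variation distance for one count is thus at most
$$\sum_{i>q}\frac{(0.12q)^i}{i!}\le\sum_{i>q}(0.12e)^i\le e^{-q}.$$
For all counts together, it is at most $Je^{-q}=o(1)$.

The two error probabilities of any test therefore sum to at least $1-o(1)$. Consequently, on some domain, the estimator errs by at least $\alpha/100$ with probability at least $1/3$. Since $\alpha$ has order $\min\{1,N/(n\log n)\}$, the theorem follows. □
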